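# The Last Iterate of Stochastic Extragradient under Interpolation: Polylogarithmic Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

On monotone Lipschitz problems, the last iterate of the extragradient method has squared residual $O(1/T)$. On smooth convex problems whose samples share a minimizer, the last iterate of constant step-size SGD has excess risk $\tilde O(1/T)$. We ask whether these two guarantees combine. We study same-sample stochastic extragradient (SEG) with a constant step-size $\eta=c/L$, $c\in(0,1)$, on monotone problems whose samples share a solution. A randomly chosen iterate has squared residual $O(1/T)$. We prove that the worst-case squared residual of the last iterate lies between
$$(\log T)^{-2\log_2(1/c)-16}\qquad\text{and}\qquad(\log T)^{-2\log_2(1/c)+o(1)},$$
up to factors independent of $T$. Thus the last iterate has a dimension-free rate for every fixed $c$, but never a polynomial one. The lower bound holds for smooth convex-concave games and also applies to SEG with a Lipschitz line-search. For affine operators, we show that the rate is $\Theta(T^{-1/2})$.

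## 1 Introduction

The extragradient method [11] and its stochastic variants are standard tools for the min-max problems that arise in adversarial training and multi-agent learning [4]. Their guarantees are usually stated for an averaged or randomly selected iterate. However, the last iterate is the model that is normally kept, and it is the strategy that the players of a game currently use.

The deterministic case is well understood. For monotone Lipschitz operators, the squared residual of the last iterate is $O(1/T)$. This was proved under an additional smoothness assumption by Golowich et al. [5], and without it by Gorbunov et al. [7] and Cai et al. [3]. The latter proofs show that the residual never increases.

Stochastic methods with a constant step-size often match deterministic rates under *interpolation*, the condition that one point solves every sampled problem. For smooth convex minimization this extends to the last iterate. Following Attia et al. [1], Schliserman and Koren [17] proved an $\tilde O(1/T)$ rate for every stable constant step-size. For games, the natural method is SEG with the same sample in both half-steps. Vaswani et al. [19] showed that under interpolation it converges linearly on strongly monotone and non-degenerate bilinear problems. Later work gave sharper and more general analyses [6, 13, 14], compared it with independent sampling [21], and studied Polyak-type step-sizes under interpolation [20]. Other stochastic schemes have asymptotic [10] or quantitative [22] last-iterate guarantees under different noise models. To our knowledge, no last-iterate rate was known for constant step-size SEG on merely monotone problems under interpolation, and nothing ruled out the deterministic rate $O(1/T)$.

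We determine this rate up to an additive constant in the exponent of $\log T$. In Section 3, we prove a polylogarithmic upper bound for every step-size below $1/L$. In Section 4, we construct convex-concave games on which a bound of the same form is attained. The last iterate can therefore need exponentially more steps than a random one, in the sense of $\exp(\varepsilon^{-\Theta(1)})$ against $O(1/\varepsilon)$. In Section 5, we show that the rate for affine operators is $\Theta(T^{-1/2})$. Hence sampling alone already destroys the $1/T$ rate, and nonlinearity is responsible for the rest. Section 6 gives consequences for line-searches and for modified methods.

Our proofs build on several earlier ideas. The starting point is the one-step inequality that Vaswani et al. [19] apply along each sample path under interpolation. We extend it from a fixed solution to a moving proximal point sequence. The view of extragradient as an inexact proximal point method is classical [15, 18]. To analyze the proximal sequence, we use a coupling of the kind found in algorithmic stability [9]. The lower bound exploits the failure of the extragradient operator to be cocoercive, which was observed in [7]. It turns monotone data into a game through a finite, smoothed form of Krauss's representation [12], in the spirit of the convex-analytic extension theorems [2, 16].

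## 2 Assumptions

We seek a zero of $F=\frac1n\sum_{i=1}^nF_i$, where $F_i:\mathbb R^d\to\mathbb R^d$. We use three assumptions.

- **Monotonicity:** $\langle F_i(x)-F_i(y),x-y\rangle\ge0$ for all $i,x,y$.
- **Lipschitz continuity:** each $F_i$ is $L$-Lipschitz.
- **Interpolation:** there is $x^*$ with $F_i(x^*)=0$ for all $i$.

The main example is a game with convex-concave losses $f_i(a,b)$, where $x=(a,b)$ and $F_i$ is the *field* $(\nabla_af_i,-\nabla_bf_i)$.

The initial point satisfies $\|x_0-x^*\|\le D$. Our upper bounds do not depend on $n$ or $d$. They are stated for
$$\operatorname{Res}(x)=\frac1n\sum_{i=1}^n\|F_i(x)\|^2\ \ge\ \|F(x)\|^2 .$$
Our lower bounds are stated for $\|F(x)\|^2$, so each result holds for both measures.

## 3 Stochastic Extragradient for Monotone Operators

SEG draws independent uniform indices $i_0,i_1,\dots$ and performs the update
$$x_k'=x_k-\eta F_{i_k}(x_k),\qquad x_{k+1}=x_k-\eta F_{i_k}(x_k').$$
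Throughout, we write
$$c=\eta L\in(0,1),\qquad \alpha=\log_2(1/c).$$

### 3.1 Comparison with proximal steps

We first compare one SEG step with a proximal step that uses the same sample but starts from a different point.

**Lemma 1.** *Let $A=\eta F_i$. For any $x$ and $p$, let $x^+=x-A(x-A(x))$ and $p^+=(I+A)^{-1}(p)$. Then*
$$\|x^+-p^+\|^2\le\|x-p\|^2-\|A(x)-(p-p^+)\|^2+c^2\|A(x)\|^2 .$$

Taking $p=p^+=x^*$ recovers the inequality underlying the analysis of [19]:
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-(1-c^2)\,\eta^2\|F_{i_k}(x_k)\|^2. \tag{1}$$
In particular, all iterates stay within distance $D$ of $x^*$, and
$$\frac1{T+1}\sum_{k=0}^T\mathbb E\operatorname{Res}(x_k)\le\frac{L^2D^2}{c^2(1-c^2)(T+1)}. \tag{2}$$

The advantage of proximal steps is that they are nonexpansive. This limits the progress that any single step can make.

**Lemma 2.** *Let $P_1,\dots,P_n$ be nonexpansive maps such that, for some $\kappa>0$ and all $i,p$,*
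$$\|P_i(p)-x^*\|^2\le\|p-x^*\|^2-\kappa\|p-P_i(p)\|^2 .$$
*If $\|p_0-x^*\|\le D$ and $p_{k+1}=P_{i_k}(p_k)$, then*
$$\kappa\,\mathbb E\|p_k-p_{k+1}\|^2\le\mathbb E\|p_k-x^*\|^2-\mathbb E\|p_{k+1}-x^*\|^2\le\frac{2D^2}{\sqrt{\kappa(k+1)}} .$$

Both lemmas are proved in Appendix A. The resolvents $(I+\eta F_i)^{-1}$ are firmly nonexpansive and fix $x^*$, so Lemma 2 applies to them with $\kappa=1$.

### 3.2 Convergence rate

**Theorem 1 (Monotone).** *Under (a) interpolation, (b) $L$-Lipschitz continuity and (c) monotonicity of the $F_i$, the last iterate of SEG satisfies, for all integers $T\ge1$ and $J\ge0$,*
$$\mathbb E\operatorname{Res}(x_T)\le\frac{L^2D^2}{c^2(1-c)^2}\Big(c^J+3\,T^{-1/2^{J+2}}\Big)^2 .$$
*In particular, for fixed $c$ and $T\to\infty$,*
$$\mathbb E\operatorname{Res}(x_T)=O\!\left(L^2D^2\Big(\frac{\log\log T}{\log T}\Big)^{2\alpha}\right).$$

The proof is in Appendix B. It compares the total residual over the last $h$ steps with the total over a window of length somewhat above $h^2$. Up to a small error, the first is at most $c^2$ times the second. The window can be squared about $\log_2\log T$ times, which gives the exponent $2\alpha$. The next section shows that this recursion reflects how the method really behaves.

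## 4 A Lower Bound for Convex-Concave Games

**Theorem 2 (Convex-concave).** *Let $c\in(0,1)$, $L,D>0$ and $T\ge2^{16}c^{-4}$. There are convex-concave losses $f_1,\dots,f_n$ on a finite-dimensional space whose fields satisfy the assumptions of Section 2, and a point $x_0$ with $\|x_0-x^*\|\le D$, such that SEG with $\eta=c/L$ satisfies*
$$\|F(x_T)\|^2\ \ge\ 2^{-42}c^6\,\frac{L^2D^2}{(\log_2T)^{2\alpha+16}}$$
*with probability at least $0.99$.*

We prove Theorem 2 in Appendix C. Together with Theorem 1, it places the exponent of $\log T$ between $2\alpha$ and $2\alpha+16$ for every admissible step-size. The leading term as $c\to0$ is therefore exact. We have not optimized the constants.

The construction chains two mechanisms.

1. A slowly rotating vector can hold its energy for about $w^2$ steps and then release it, as sampling noise, within about $w$ steps.
2. While noise is being released, $x_k'$ is well separated from $x_k$. A nonlinear operator can then act differently at the two points, and transfer a fraction of order $c^2$ of the released energy to a faster rotating vector.

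Each stage takes a square root of the time scale and loses a factor of order $c^2$ in energy. After at most $\log_2\log_2T$ stages, the remaining energy is released on a time scale that does not grow with $T$. All stages are timed to peak at iteration $T$.

The instance depends on $T$, and both $n$ and $d$ grow with $T$. It models the one-pass setting, in which no sample is seen twice. Fresh samples are what allow it to evade the deterministic bound of [7].

## 5 Stochastic Extragradient for Affine Operators

Bilinear and quadratic games have affine fields. In this case the SEG map is itself nonexpansive, so the second mechanism is unavailable. The first one remains.

**Theorem 3 (Affine).** *Under (a) interpolation, (b) $L$-Lipschitz continuity and (c) monotonicity of affine $F_i$, the last iterate of SEG satisfies*
$$\mathbb E\operatorname{Res}(x_T)\le\frac{2L^2D^2}{c^2(1-c)^2\sqrt{T+1}} .$$
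*Conversely, for every $c\in(0,1)$, $L,D>0$ and $T\ge1$, there is such a problem with $n=2$ for which*
$$\mathbb E\|F(x_T)\|^2\ge10^{-4}c^4\,\frac{L^2D^2}{\sqrt T}.$$

See Appendix D for the proof. Unlike the linear rates for bilinear games in [13, 19], the upper bound involves no smallest singular value. The lower bound contrasts with least squares, where the last iterate of SGD has rate $O(1/T)$ [17].

## 6 Practical Considerations

### 6.1 Choosing the step-size

The Lipschitz line-search analyzed in [19] backtracks from $\eta_{\max}$ until
$$\|F_i(x-\eta F_i(x))-F_i(x)\|\le c\|F_i(x)\|.$$
Apply Theorem 2 with $L=c/\eta_{\max}$. On that instance the first trial is always accepted, so the line-search has no polynomial last-iterate guarantee either.

A step-size that shrinks with the horizon does give a polynomial rate. Theorem 1 with $J=2$ and $c=\frac12T^{-1/32}$ yields $O(L^2D^2T^{-1/16})$. We do not claim that this exponent is tight. If any iterate may be returned, then stopping at a uniformly random time gives the much better rate (2).

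### 6.2 Repeated extrapolation

One can also approximate the proximal step more accurately, as in the conceptual prox-method [8]. With $A=\eta F_{i_k}$, set $x^{(0)}=x_k$, $x^{(s+1)}=x_k-A(x^{(s)})$ and $x_{k+1}=x^{(m)}$. SEG is the case $m=2$.

The inner loop is a $c$-contraction with fixed point $P(x_k)$, where $P=(I+A)^{-1}$. Hence
$$\|x_{k+1}-P(x_k)\|\le c^m\|x_k-P(x_k)\|\le c^m\|x_k-x^*\|.$$
If $c^m\le T^{-2}$, the first $T$ iterates stay within $3D$ of $x^*$. Then $x_T$ is within $3D/T$ of the proximal point iterate $p_T$ that uses the same start and samples. Since $\|A(p)\|\le(1+c)\|p-P(p)\|$, Lemma 2 gives
$$\mathbb E\operatorname{Res}(x_T)=O\big(L^2D^2/(c^2\sqrt T)\big).$$
For fixed $c$, therefore, $O(\log T)$ evaluations per sample recover the affine rate on all monotone problems.

## 7 Conclusion

Under interpolation, the last iterate of constant step-size SEG has a dimension-free rate on monotone problems, and that rate is polylogarithmic. This separates SEG from both deterministic extragradient and SGD. We leave open the exact additive constant in the exponent, the best rate for horizon-dependent step-sizes, and whether Theorem 2 holds with a bounded number of samples $n$.

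## References

[1] A. Attia, M. Schliserman, U. Sherman, T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. NeurIPS, 2025.

[2] H. H. Bauschke. Fenchel duality, Fitzpatrick functions and the extension of firmly nonexpansive mappings. Proc. AMS, 2007.

[3] Y. Cai, A. Oikonomou, W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. NeurIPS, 2022.

[4] G. Gidel, H. Berard, G. Vignoud, P. Vincent, S. Lacoste-Julien. A variational inequality perspective on generative adversarial networks. ICLR, 2019.

[5] N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. COLT, 2020.

[6] E. Gorbunov, H. Berard, G. Gidel, N. Loizou. Stochastic extragradient: General analysis and improved rates. AISTATS, 2022.

[7] E. Gorbunov, N. Loizou, G. Gidel. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. AISTATS, 2022.

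[8] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optimization, 2004.

[9] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.

[10] Y.-G. Hsieh, K. Antonakopoulos, V. Cevher, P. Mertikopoulos. No-regret learning in games with noisy feedback: Faster rates and adaptivity via learning rate separation. NeurIPS, 2022.

[11] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. Matecon, 1976.

[12] E. Krauss. A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions. Nonlinear Analysis, 1985.

[13] C. J. Li, Y. Yu, N. Loizou, G. Gidel, Y. Ma, N. Le Roux, M. I. Jordan. On the convergence of stochastic extragradient for bilinear games using restarted iteration averaging. AISTATS, 2022.

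[14] K. Mishchenko, D. Kovalev, E. Shulgin, P. Richtárik, Y. Malitsky. Revisiting stochastic extragradient. AISTATS, 2020.

[15] A. Mokhtari, A. Ozdaglar, S. Pattathil. A unified analysis of extra-gradient and optimistic gradient methods for saddle point problems: Proximal point approach. AISTATS, 2020.

[16] S. Reich, S. Simons. Fenchel duality, Fitzpatrick functions and the Kirszbraun–Valentine extension theorem. Proc. AMS, 2005.

[17] M. Schliserman, T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

[18] M. V. Solodov, B. F. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Analysis, 1999.

[19] S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel, S. Lacoste-Julien. Painless stochastic gradient: Interpolation, line-search, and convergence rates. NeurIPS, 2019.

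[20] T. Yoon, S. Choudhury, E. Greenberg, N. Loizou. Polyak-type extragradient methods for monotone root-finding problems. arXiv:2609.26581, 2026.

[21] T. Yoon, N. Loizou. On same-sample and independent-sample stochastic extragradient for monotone variational inequalities. arXiv:2608.06182, 2026.

[22] T. Zheng, J. Li, A. M.-C. So. Last-iterate convergence of single-loop stochastic methods for constrained convex-concave minimax problems. arXiv:2607.11056, 2026.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $x'=x-A(x)$ and note that $p-p^+=A(p^+)$. Put
$$h=x-p,\qquad u=A(x)-A(p^+),\qquad v=A(x')-A(p^+).$$
Then $x'-p^+=h-u$ and $x^+-p^+=h-v$. Monotonicity at $x'$ and $p^+$ gives $\langle v,h\rangle\ge\langle v,u\rangle$. Hence
$$\|h-v\|^2\le\|h\|^2-2\langle v,u\rangle+\|v\|^2=\|h\|^2-\|u\|^2+\|v-u\|^2 .$$
Finally, $\|v-u\|=\|A(x')-A(x)\|\le c\|A(x)\|$. ∎

**Proof of Lemma 2.** The first inequality is the hypothesis. The hypothesis also keeps every trajectory within distance $D$ of $x^*$. Summing it over steps $0,\dots,k$ shows that some deterministic $s\le k$ satisfies
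$$\mathbb E\|p_s-p_{s+1}\|^2\le\frac{D^2}{\kappa(k+1)}.$$
Delete step $s$ by setting $\tilde p=P_{i_k}\circ\dots\circ P_{i_{s+1}}(p_s)$, with $\tilde p=p_s$ if $s=k$. This point results from $k$ independent random maps, so it has the same law as $p_k$. By nonexpansiveness, $\|\tilde p-p_{k+1}\|\le\|p_s-p_{s+1}\|$. Therefore
$$\mathbb E\|p_k-x^*\|^2-\mathbb E\|p_{k+1}-x^*\|^2=\mathbb E\big[\|\tilde p-x^*\|^2-\|p_{k+1}-x^*\|^2\big]\le2D\,\mathbb E\|p_s-p_{s+1}\|.$$
Jensen's inequality completes the proof. ∎

## B Proof of Theorem 1

Let $u_t=\eta F_{i_t}(x_t)$. For $1\le h\le T+1$, define
$$S(h)=\Big(\sum_{t=T-h+1}^T\mathbb E\|u_t\|^2\Big)^{1/2}.$$
Then $S(1)^2=\eta^2\,\mathbb E\operatorname{Res}(x_T)$. By (1), $S(h)\le D/\sqrt{1-c^2}\le D/(1-c)$ for all $h$.

**The recursion.** Fix $h\le k\le T+1$ and let $t_0=T+1-k$. Start a proximal sequence at $p_{t_0}=x_{t_0}$, and set $p_{t+1}=(I+\eta F_{i_t})^{-1}(p_t)$. Summing Lemma 1 over $t=t_0,\dots,T$ and dropping the final distance gives
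$$\sum_{t=t_0}^T\mathbb E\|u_t-(p_t-p_{t+1})\|^2\le c^2S(k)^2 .$$
The point $x_{t_0}$ is within distance $D$ of $x^*$ and is independent of $i_{t_0},\dots,i_T$. Applying Lemma 2 conditionally on $x_{t_0}$,
$$\sum_{t=T-h+1}^T\mathbb E\|p_t-p_{t+1}\|^2\le\sum_{s=k-h+1}^k\frac{2D^2}{\sqrt s}\le4D^2\big(\sqrt k-\sqrt{k-h}\big)\le\frac{4D^2h}{\sqrt k}.$$
Minkowski's inequality over the last $h$ steps now yields
$$S(h)\le c\,S(k)+2D\,h^{1/2}k^{-1/4}. \tag{3}$$

**Unrolling.** Let $m=\lfloor T^{1/2^J}\rfloor$ and $h_j=m^{2^j-1}$. Then $h_0=1$, $h_{j+1}=mh_j^2$ and $h_J\le T$. Inequality (3) gives $S(h_j)\le cS(h_{j+1})+2Dm^{-1/4}$ for $j<J$. Hence
$$S(1)\le\frac{D}{1-c}\big(c^J+2m^{-1/4}\big).$$
Since $m\ge\frac12T^{1/2^J}$ and $\eta=c/L$, the first claim follows.

For large $T$, choose $J=\big\lfloor\log_2\frac{\ln T}{4\alpha\ln\ln T}\big\rfloor$. Then
$$T^{-1/2^{J+2}}\le(\ln T)^{-\alpha},\qquad c^J=2^{-\alpha J}\le\Big(\frac{8\alpha\ln\ln T}{\ln T}\Big)^{\alpha}.$$
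This gives the second claim. ∎

## C Proof of Theorem 2

By rescaling the losses and the variables, it suffices to treat $\eta=1$, $L=c$ and $D=2$. Set $\beta=c/2$, so that $\beta\le1/2$.

We first show how to extend finite data to a game (C.1). We then give conditions under which SEG follows a prescribed trajectory (C.2). Finally, we build such a trajectory (C.3 and C.4) and the finite sum (C.5).

### C.1 From finite data to a game

**Lemma 3.** *Let $(a_\nu,N_\nu)$ be finitely many pairs of vectors in a Euclidean space $E$. Suppose that for all $\nu,\nu'$,*
$$\langle N_\nu-N_{\nu'},a_\nu-a_{\nu'}\rangle-\tfrac1\beta\|N_\nu-N_{\nu'}\|^2\ge0. \tag{4}$$
*Then there is a convex-concave function $\Phi$ on $E\times E$ whose field is $\beta$-Lipschitz and equals $(N_\nu,N_\nu)$ at $(a_\nu,a_\nu)$ for every $\nu$.*

**Proof.** Let $p_\nu=a_\nu-N_\nu/\beta$. Condition (4) says that $\langle N_\nu-N_{\nu'},p_\nu-p_{\nu'}\rangle\ge0$. For $\lambda$ in the probability simplex, write $p_\lambda=\sum_\nu\lambda_\nu p_\nu$ and $N_\lambda=\sum_\nu\lambda_\nu N_\nu$. Define
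$$\Psi(a,b)=\min_\lambda\Big\{\sum_\nu\lambda_\nu\langle N_\nu,p_\nu\rangle+\frac\beta2\|p_\lambda-a\|^2+\frac\beta2\Big\|\frac{N_\lambda}\beta-b\Big\|^2\Big\},\qquad\Phi=\Psi-\frac\beta2\|b\|^2 .$$

The function $\Psi$ is the Moreau envelope of a proper polyhedral convex function. It is therefore convex and differentiable. For any minimizing $\lambda$, we have $\nabla\Psi/\beta=(a-p_\lambda,\,b-N_\lambda/\beta)$, and this map is firmly nonexpansive.

It follows that $\Phi$ is convex in $a$. It is concave in $b$, because it is a minimum of functions that are affine in $b$. Both $\nabla\Psi/\beta$ and $(a,b)\mapsto(0,b)$ have the form $\frac12(I+R)$ with $R$ nonexpansive, so their difference is nonexpansive. Thus the field of $\Phi$ is $\beta$-Lipschitz. It equals $(\beta(a-p_\lambda),N_\lambda)$.

At $a=b=a_\nu$, consider the objective at the vertex $\nu$ of the simplex. Its derivative toward the vertex $\nu'$ is
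$$\langle N_{\nu'},p_{\nu'}\rangle-\langle N_\nu,p_\nu\rangle-\langle N_\nu,p_{\nu'}-p_\nu\rangle-\langle p_\nu,N_{\nu'}-N_\nu\rangle=\langle N_{\nu'}-N_\nu,p_{\nu'}-p_\nu\rangle\ge0 .$$
By convexity this vertex is a minimizer, so the field is $(N_\nu,N_\nu)$. ∎

### C.2 Following a prescribed trajectory

Let $H$ and $H'$ be Euclidean spaces. Let $\Theta:H\to H'$ be linear, let $\Gamma:H\to H$ be linear and symmetric, and let $z_0,\dots,z_{T+1}\in H$. Informally, $\Theta z_k$ is the noise released at time $k$, and $\Gamma^2$ is an amplification that this noise pays for.

For $0\le k\le T$, define
$$g_k=z_k-z_{k+1}+\Gamma^2z_k-\Theta^\top\Theta z_k .$$
To represent the solution, add an index $\star$ with $z_\star=g_\star=0$, and let $\mathcal I=\{\star,0,\dots,T\}$. For $k\in\mathcal I$, put
$$s_k=\|\Theta z_k\|,\qquad u_k=g_k+Mz_k,\qquad\text{where } M=\tfrac4\beta\Gamma^2 .$$

**Lemma 4.** *Suppose that for all $k,m\in\mathcal I$, with $d=z_k-z_m$ and $e=g_k-g_m$,*

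- (H1) $\ \langle e,d\rangle\ge\frac4\beta\|e\|^2+\frac14\|\Theta d\|^2+\frac14\|\Gamma d\|^2$,
- (H2) $\ \|\Gamma z_k\|\le\frac\beta8s_k$ *and* $\|g_k\|\le\frac14s_k$,
- (H3) $\ \|\Theta\|\le\beta^2/16$ *and* $\|\Gamma\|\le\beta^2/16$.

*Let $E=H\times H'\times H$ and $a_k=(z_k,0,0)$. Then there is a convex-concave $f$ on $E\times E$ whose field is $c$-Lipschitz, vanishes at $0$, and has the following properties for $0\le k\le T$:*

1. *At $(a_k,a_k)$, the first block of each player's field is $u_k$.*
2. *One extragradient step of size $1$ from $(a_k,a_k)$ moves the first block of each player to $z_{k+1}$.*

**Proof.** For $k\in\mathcal I$, define two data pairs:
$$\begin{aligned}a_k&=(z_k,\,0,\,0),&N_k&=(u_k,\,0,\,2\Gamma z_k),\\ a_k'&=(z_k-u_k,\,-\Theta z_k,\,-\Gamma z_k),&N_k'&=(g_k,\,-\tfrac\beta2\Theta z_k,\,0).\end{aligned}$$
We verify (4), writing $Q$ for its left side. By (H3), $\|Mz\|\le\frac\beta4\|\Gamma z\|$ for every $z$.

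*The points $a_k$ and $a_m$.* Since $\langle Md,d\rangle=\frac4\beta\|\Gamma d\|^2$, (H1) gives
$$Q=\langle e,d\rangle-\tfrac1\beta\|e+Md\|^2\ge\langle e,d\rangle-\tfrac2\beta\|e\|^2-\tfrac\beta8\|\Gamma d\|^2\ge0 .$$

*The points $a_k'$ and $a_m'$.* By Young's inequality and (H1),
$$Q=\langle e,d-e-Md\rangle+\tfrac\beta4\|\Theta d\|^2-\tfrac1\beta\|e\|^2\ge\langle e,d\rangle-\tfrac3\beta\|e\|^2-\tfrac\beta4\|Md\|^2\ge0 .$$

*The points $a_k'$ and $a_m$, including $k=m$.* Here
$$N_k'-N_m=(e-Mz_m,\,-\tfrac\beta2\Theta z_k,\,-2\Gamma z_m),\qquad a_k'-a_m=(d-u_k,\,-\Theta z_k,\,-\Gamma z_k).$$
Using $\langle Mz_m,d\rangle=\frac4\beta\langle\Gamma z_m,\Gamma z_k\rangle-\frac4\beta\|\Gamma z_m\|^2$, we obtain
$$Q=\langle e,d\rangle+\tfrac\beta4s_k^2-\big(\tfrac4\beta-2\big)\langle\Gamma z_k,\Gamma z_m\rangle-\langle e-Mz_m,u_k\rangle-\tfrac1\beta\|e-Mz_m\|^2 .$$
By (H2), the third term has absolute value at most $\frac\beta{16}s_ks_m$. Also $\|Mz_m\|\le\frac{\beta^2}{32}s_m$ and $\|u_k\|\le\frac12s_k$. Hence
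$$\langle e-Mz_m,u_k\rangle+\tfrac1\beta\|e-Mz_m\|^2\le\tfrac2\beta\|e-Mz_m\|^2+\tfrac\beta4\|u_k\|^2\le\tfrac4\beta\|e\|^2+\tfrac\beta{64}s_m^2+\tfrac\beta{16}s_k^2 .$$
Let $\delta=\|\Theta d\|$. Since $s_m\le s_k+\delta$, we have $s_ks_m\le\frac32s_k^2+\frac12\delta^2$ and $s_m^2\le2s_k^2+2\delta^2$. With (H1), this gives
$$Q\ge\tfrac14\delta^2+\beta\big(\tfrac3{16}s_k^2-\tfrac1{16}s_ks_m-\tfrac1{64}s_m^2\big)\ge\tfrac14\delta^2+\tfrac\beta{16}(s_k^2-\delta^2)\ge0 .$$

Thus (4) holds. Let $\Phi$ be the function given by Lemma 3. Define a skew-symmetric map on $E$ and the loss by
$$B(z,q,\tilde q)=(-\Theta^\top q+\Gamma\tilde q,\ \Theta z,\ -\Gamma z),\qquad f(a,b)=\Phi(a,b)+\langle a,Bb\rangle .$$
The bilinear term has field $(Bb,Ba)$, and $\|B\|\le\beta$ by (H3). So the field of $f$ is $2\beta=c$-Lipschitz. It vanishes at $0$ because $a_\star=N_\star=0$.

At $(a_k,a_k)$, each player's field is
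$$N_k+Ba_k=(u_k,\,\Theta z_k,\,\Gamma z_k).$$
The extrapolated point is therefore $(a_k',a_k')$. There, each player's field is $N_k'+Ba_k'$, whose first block is
$$g_k+\Theta^\top\Theta z_k-\Gamma^2z_k=z_k-z_{k+1}.$$
This proves both properties. ∎

### C.3 One stage

The next lemma gives a rotating vector that grows on time scale $W$ and aligns with a fixed direction $\theta$ on the shorter time scale $w$.

**Lemma 5.** *Let $K\ge128$, $W\ge4K^2$, $w=K\sqrt W$ and $R>0$. There is a Euclidean space containing vectors $y_0,\dots,y_{T+1}$ and $\theta$, with $\|\theta\|^2=1/w$, such that the following hold. Set $v_k=y_k-y_{k+1}$ and $y_\star=v_\star=0$, and for $k,m\in\mathcal I$ write $d=y_k-y_m$.*

- (a) $\|v_k-v_m\|\le7\|d\|/w$.
- (b) $\langle v_k-v_m,d\rangle\ge\langle\theta,d\rangle^2-2.5\,\|d\|^2/W$.
- (c) *For integers $0\le\tau\le T$,* $\ \|y_{T-\tau}\|\le3Re^{-2\tau/W}$ *and* $\ \langle\theta,y_{T-\tau}\rangle\ge Re^{-2\tau/w}/\sqrt w$.
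- (d) *The vector $y_T$ is parallel to $\theta$, and the component of $y_{T+1}$ orthogonal to $\theta$ has norm at least $R/(2w)$.*

**Proof.** Note that $2K^2\le w\le W/2$.

*Construction.* Let $\xi$ have density $\frac12\operatorname{sech}(\pi\xi/2)$, whose characteristic function is $\operatorname{sech}t$. We work in the complex $L^2$ space of $\xi$, viewed as a real Hilbert space. Put
$$t_k=(k-T)/w,\qquad\varphi_k=e^{\mathrm i\xi t_k},\qquad\theta=\varphi_T/\sqrt w .$$
Then $\langle\varphi_k,\varphi_m\rangle=\operatorname{sech}(t_k-t_m)$. Multiplication by $e^{\mathrm i\xi/w}$ is an isometry $U$ with $U\varphi_k=\varphi_{k+1}$.

Let $\lambda=e^{2/W}$ and $\gamma_k=\langle\theta,\varphi_k\rangle^2=\operatorname{sech}^2(t_k)/w$. Define $y_k=\rho_k\varphi_k$, where
$$\rho_T=R,\qquad\rho_{k+1}=\lambda(1-\gamma_k)\rho_k\quad(0\le k\le T).$$
All these vectors lie in the finite-dimensional span of the $\varphi_k$.

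Fix $k,m\in\mathcal I$. For the index $\star$, take $\rho_\star=0$ and $t_\star=0$. With $r=\gamma_ky_k-\gamma_my_m$, we have
$$v_k-v_m=d-\lambda U(d-r). \tag{5}$$
Write $h=t_k-t_m$ and $\sigma=\operatorname{sech}h$. We need three estimates.

*The rotation is slow.* Pointwise in $\xi$, $|d|^2=(\rho_k-\rho_m)^2+2\rho_k\rho_m(1-\cos\xi h)$. From $\operatorname{sech}''=\operatorname{sech}-2\operatorname{sech}^3$, we get $\mathbb E\xi^2=1$ and
$$\mathbb E\,\xi^2(1-\cos\xi h)=1+\sigma-2\sigma^3=(1-\sigma)(1+2\sigma+2\sigma^2)\le5\,\mathbb E(1-\cos\xi h).$$
Since $|1-e^{\mathrm i\xi/w}|\le|\xi|/w$, it follows that
$$\|d-Ud\|\le\sqrt5\,\|d\|/w. \tag{6}$$

*The damping is Lipschitz.* By symmetry, assume $\rho_m\le\rho_k$. We have
$$\|d\|^2=(\rho_k-\rho_m)^2+\rho_k\rho_m\|\varphi_k-\varphi_m\|^2\ge\rho_m^2\|\varphi_k-\varphi_m\|^2,\qquad|\gamma_k-\gamma_m|\le\tfrac2w\|\varphi_k-\varphi_m\|.$$
Writing $r=\gamma_kd+(\gamma_k-\gamma_m)y_m$ gives
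$$\|r\|\le3\|d\|/w. \tag{7}$$

*The damping is monotone, with slack.* The function $\ln\operatorname{sech}$ is $1$-Lipschitz, so
$$\frac{\gamma_k+\gamma_m}{2\sqrt{\gamma_k\gamma_m}}=\cosh\big(\ln\operatorname{sech}t_k-\ln\operatorname{sech}t_m\big)\le\cosh h=\frac1\sigma .$$
Consequently,
$$\langle r,d\rangle=\gamma_k\rho_k^2+\gamma_m\rho_m^2-(\gamma_k+\gamma_m)\sigma\rho_k\rho_m\ge\big(\sqrt{\gamma_k}\rho_k-\sqrt{\gamma_m}\rho_m\big)^2=\langle\theta,d\rangle^2. \tag{8}$$

*Part (a).* We have $\lambda-1\le3/W\le1.5/w$ and $3\lambda\le3.1$. By (5), (6) and (7),
$$\|v_k-v_m\|\le(\sqrt5+1.5+3.1)\|d\|/w\le7\|d\|/w .$$

*Part (b).* By (5), (7) and (8),
$$\langle v_k-v_m,d\rangle\ge\tfrac12\|d\|^2-\tfrac{\lambda^2}2\|d-r\|^2\ge\langle\theta,d\rangle^2-\tfrac12\big(\lambda^2(1+9/w^2)-1\big)\|d\|^2 .$$
Since $w^2=K^2W$, we have $\lambda^2(1+9/w^2)\le e^{4.01/W}\le1+5/W$.

*Part (c).* We have $\sum_{k<T}\gamma_k\le\int_0^\infty\operatorname{sech}^2=1$ and $\gamma_k\le2^{-15}$. Hence $\prod_{k<T}(1-\gamma_k)\ge1/3$, and
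$$Re^{-2\tau/W}\le\rho_{T-\tau}\le3Re^{-2\tau/W}.$$
The second bound in (c) follows from $\operatorname{sech}(\tau/w)\ge e^{-\tau/w}$ and $2/W\le1/w$.

*Part (d).* The first claim holds by construction. The orthogonal component has norm $\lambda(1-1/w)R\tanh(1/w)\ge R/(2w)$. ∎

### C.4 Chaining the stages

Let $K=32/\beta^2=128/c^2$, so that $T\ge4K^2$. Define
$$w_0=T,\qquad w_j=K\sqrt{w_{j-1}}=K^2(T/K^2)^{2^{-j}} .$$
Let $J\ge1$ be the first index with $w_J<4K^2$. Since $w_{J-1}\ge4K^2$, we have
$$2^J\le\log_2T. \tag{9}$$
Let $R_0=(1-1/T)^T\in[\frac14,1]$ and $R_j=(c/192)^jR_0$. The stages are as follows.

- Stage $0$ is scalar, with $y^0_k=(1-1/T)^k$, $\ \Theta_0=1/(2\sqrt T)$ and $\Gamma_0=0$.
- For $1\le j\le J$, stage $j$ is the sequence $y^j_k$ from Lemma 5 with $W=w_{j-1}$, $w=w_j$ and $R=R_j$. Writing $\theta_j$ for its direction, set $\Theta_jy=\frac12\langle\theta_j,y\rangle$ and $\Gamma_j=(2/\sqrt{w_{j-1}})\,I$.

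Let $z_k=(y^0_k,\dots,y^J_k)$, and let $\Theta$ and $\Gamma$ be the corresponding block-diagonal maps, with $H'=\mathbb R^{J+1}$. We check the hypotheses of Lemma 4.

*(H3).* Every block has norm at most $1/K=\beta^2/32$.

*(H1).* Both sides are sums over stages, so we check each stage separately. In stage $0$ we have $e=\frac3{4T}d$. The required inequality is
$$\frac3{4T}\ge\frac9{4\beta T^2}+\frac1{16T},$$
which holds because $T\ge4K^2$.

In stage $j\ge1$ we have $e=(v_k-v_m)+\frac4Wd-\Theta_j^\top\Theta_jd$. Parts (a) and (b) of Lemma 5 give
$$\|e\|\le\frac{10}w\|d\|,\qquad\langle e,d\rangle\ge3\|\Theta_jd\|^2+\frac{1.5}W\|d\|^2. \tag{10}$$
Now $\frac14\|\Gamma_jd\|^2=\frac1W\|d\|^2$, and
$$\tfrac4\beta\|e\|^2\le\frac{400}{\beta K^2W}\|d\|^2\le\frac{0.5}W\|d\|^2 .$$
This proves (H1).

*(H2).* Let $\tau=T-k$. For $0\le j<J$, part (c) of Lemma 5 gives
$$\Theta_jy^j_k\ge\frac{R_je^{-2\tau/w_j}}{2\sqrt{w_j}},\qquad\|\Gamma_{j+1}y^{j+1}_k\|\le\frac{6R_{j+1}e^{-2\tau/w_j}}{\sqrt{w_j}} .$$
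For $j=0$, the first bound holds because $y^0_k\ge R_0$. The ratio of the second bound to the first is $12R_{j+1}/R_j=\beta/8$. Summing squares over $j$ yields $\|\Gamma z_k\|\le\frac\beta8s_k$.

By (10) with $m=\star$, block $j\ge1$ of $g_k$ has norm at most $\frac5K\|\Gamma_jy^j_k\|$. Block $0$ has norm at most $\frac3{2\sqrt T}s_k$. Hence $\|g_k\|\le\frac18s_k+\|\Gamma z_k\|\le\frac14s_k$.

*The endpoints.* By part (c), $\|z_0\|^2\le1+9\sum_{j\ge1}R_j^2\le2$. In block $J$ of $u_T$, every term except $-y^J_{T+1}$ is parallel to $\theta_J$. Part (d) and (9) therefore give
$$\|u_T\|\ge\frac{R_J}{2w_J}\ge\frac{(c/192)^J}{32K^2}\ge2^{-19}c^4\,(\log_2T)^{-\alpha-8}. \tag{11}$$

### C.5 The finite sum

Let $f$ be given by Lemma 4, and choose $n\ge\max\{100T^2,\ 8T/\|u_T\|\}$. Give each player one shared block in $H$ and $n$ private blocks in $H'\times H$. Let $f_i$ be $f$ evaluated on the two players' shared blocks and their $i$-th private blocks. Each $f_i$ is convex-concave. Its field $F_i$ is $c$-Lipschitz and vanishes at $x^*=0$.

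Start both players with shared block $z_0$ and all private blocks zero. Then $\|x_0\|\le2$.

The indices $i_0,\dots,i_{T-1}$ are distinct with probability at least $1-T^2/n\ge0.99$. On this event, the private blocks used at step $k$ are still zero. By Lemma 4 and induction, both shared blocks equal $z_k$ at every time $k\le T$.

Consider the first player's shared block of $F_i(x_T)$. For each of the $n-T$ unused indices, it equals $u_T$. For each of the other indices, (1) gives $\|F_i(x_T)\|\le c\|x_T\|\le2$. Therefore
$$\|F(x_T)\|\ge\Big(1-\frac Tn\Big)\|u_T\|-\frac{2T}n\ge\frac12\|u_T\| .$$
Squaring (11) and using $L^2D^2=4c^2$ proves the theorem. ∎

## D Proof of Theorem 3

### D.1 Upper bound

Let $P_i$ be the SEG map for sample $i$. It is affine and fixes $x^*$. By (1), it does not increase the distance to $x^*$. Its linear part therefore has norm at most $1$, so $P_i$ is nonexpansive.

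We also have $\|x-P_i(x)\|\le(1+c)\eta\|F_i(x)\|$. Hence (1) gives the hypothesis of Lemma 2 with $\kappa=(1-c)/(1+c)$. Combining (1) with Lemma 2,
$$(1-c^2)\,\eta^2\,\mathbb E\operatorname{Res}(x_T)\le\frac{2D^2}{\sqrt{\kappa(T+1)}} .$$
The claim follows from $(1-c^2)\sqrt\kappa\ge(1-c)^2$.

### D.2 Lower bound

By rescaling, take $\eta=1$, $L=c$ and $D^2=5\sqrt T$. Let $\omega=c/3$. The variable is $x=(y_0,\dots,y_{4T},q)$, with the convention $y_j=0$ for $j>4T$. For $\epsilon\in\{-1,1\}$, define a linear map $F_\epsilon$ by
$$(F_\epsilon x)_j=\omega(y_j-y_{j+1})\quad(j\ge1),\qquad(F_\epsilon x)_0=\omega(y_0-y_1)-\epsilon\omega q,\qquad(F_\epsilon x)_q=\epsilon\omega y_0+\omega q .$$
The terms without $\epsilon$ form a monotone map of norm at most $2\omega$. The terms with $\epsilon$ form a skew-symmetric map of norm $\omega$. So the assumptions hold with $x^*=0$.

One SEG step is $x^+=(I-F_\epsilon+F_\epsilon^2)x$, which reads
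$$\begin{aligned}y_j^+&=(1-\omega+\omega^2)y_j+(\omega-2\omega^2)y_{j+1}+\omega^2y_{j+2}\qquad(j\ge1),\\ y_0^+&=(1-\omega)y_0+(\omega-2\omega^2)y_1+\omega^2y_2+\epsilon(\omega-2\omega^2)q,\\ q^+&=(1-\omega)q-\epsilon\omega\big[(1-2\omega)y_0+\omega y_1\big].\end{aligned}$$

Initially, set $y_j=1$ for those $j\ge1$ with $|j-1-\omega(T-1)|\le2\sqrt T$, and set all other coordinates to zero. Then $\|x_0\|^2\le4\sqrt T+1\le D^2$.

The coordinates $j\ge1$ evolve deterministically and stay nonnegative. The coefficients in their update are the law of a jump in $\{0,1,2\}$ with mean $\omega$ and variance at most $1$. At time $T-1$, the coordinate $y_1$ therefore equals the probability that a sum of $T-1$ independent jumps lies within $2\sqrt T$ of its mean. By Chebyshev's inequality, $y_1\ge3/4$ at that time.

Each sign $\epsilon$ is independent of the current iterate, so the second update shows that $\mathbb Ey_0\ge0$ at all times. Applying the third update at time $T-1$, together with Jensen's inequality, gives at time $T$
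$$\mathbb E\,q^2\ge\omega^2\big(\tfrac34\omega\big)^2 .$$
The $q$-coordinate of the mean operator is $\omega q$. Hence
$$\mathbb E\|F(x_T)\|^2\ge\frac9{16}\,\omega^6=\frac{c^4L^2D^2}{6480\sqrt T},$$
which proves the lower bound. ∎
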